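\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{CC}{Corollary}
\newtheorem{TT}{Theorem}

\begin{document}

\begin{center}
{\Large\bf Adjacent Vertices of Master Corner Polyhedra:\\[3mm] a Short Proof}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace*{5mm}
{\small\noindent
This paper gives a short proof of Shlyk's theorem that two combinatorial operations, the $\mu$-operations, take a vertex of the master corner polyhedron $P(G,g_0)$ to an adjacent vertex. We start from a linear function minimized only at the given vertex and change one of its coefficients. The new function is minimized exactly on the required edge. The argument needs no information on facets and treats both operations at once, as cases of a more general one. It also yields Shlyk's complete subgraphs and, for $g_0\neq\overline0$, his bound 2 on the diameter. An example shows that this bound can fail for $g_0=\overline0$.}

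\section{Introduction}

Corner polyhedra arise in R.~Gomory's group relaxation of an integer linear program \cite{Gom69}. Let $G$ be a finite Abelian group with zero $\overline0$, let $G^+=G\setminus\{\overline0\}$, and let $g_0\in G$. For an integer vector $x=(x(g),\,g\in G^+)$, put
$$
\sigma(x)=\sum_{g\in G^+}x(g)g .
$$
The master corner polyhedron $P(G,g_0)$ is the convex hull of the set
$$
T=\{x\in\mathbb Z^{G^+}\mid x\geq0,\ x\neq0,\ \sigma(x)=g_0\}.
$$
The condition $x\ne0$ matters only for $g_0=\overline0$, where it is the usual convention.

The vertex structure of $P(G,g_0)$ was studied by V.~Shlyk \cite{Sh11}; see also \cite{Sh13}. Our comparisons and theorem numbers refer to \cite{Sh11}. Its main result, Theorem~3, says that two operations which merge the summands of a vertex always produce an adjacent vertex. As a consequence, all vertices can be generated from a subset of them, the support vertices. Similar operations act on the polytope of integer partitions \cite{Sh14}. For a recent upper bound on the number of edges of a corner polyhedron, see \cite{Ch26}.

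The proof in \cite{Sh11}, the only earlier one known to us, has two stages. The first shows that the new point is a vertex: a convex representation of it would turn into one of the old vertex when the merged summands are split again. The second proves adjacency. There, irreducibility of vertices and Gomory's subadditive description of facets are used to show that each nontrivial facet through the old vertex contains the new one. Then two systems of facets that differ in one member are constructed, and their linear independence is verified.

We show that a single inequality does the work of both stages. Its ingredients are not new. The splitting substitution is that of Shlyk's first stage, and the same exchange underlies Gomory's subadditivity relations. The midpoint argument that opens our proof is a case of Gomory's argument for irreducibility \cite{Gom69}. Pulling a face back along a linear map is a standard device, cf.~\cite[Lecture~7]{Zie95}. What we add is the observation that splitting maps the whole polyhedron linearly into itself, and that the preimage of the old vertex is precisely the edge sought.

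In Section~2, we construct this edge. Section~3 specializes the result to the $\mu$-operations, which completes the proof of Shlyk's theorem. Section~4 deals with complete subgraphs and the diameter, and Section~5 contains closing remarks.

We write $e_g$ for the unit vector indexed by $g\in G^+$ and set $|x|=\sum_g x(g)$. Vector inequalities are componentwise. From polyhedral theory we need only the definition of a nonempty face as the set of minimizers of a linear function. For $P(G,g_0)$, this set is the convex hull of the minimizers in $T$. Two vertices are adjacent if the segment between them is a face.

\section{Edges obtained by merging}

In this section, we regard a point $x\in T$ as a collection of summands, with $x(g)$ copies of $g$. We take a subcollection $u$ of a vertex and replace it by its sum as many times as possible.

\begin{TT}\label{edge}
Let $t$ be a vertex of $P(G,g_0)$, and let $u$ be an integer vector with $0\le u\le t$, $|u|\ge2$, and $k=\sigma(u)\ne\overline0$. Let $m$ be the largest integer with $mu\le t$. Then $t(k)=0$, and
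$$
s=t+m(e_k-u)
$$
is a vertex of $P(G,g_0)$ adjacent to $t$.
\end{TT}

\noindent{\bf Proof.}
Put $d=e_k-u$, so that $d\neq0$ and $\sigma(d)=\overline0$. If $t(k)>0$, then both $t+d=(t-u)+e_k$ and $t-d=(t-e_k)+u$ lie in $T$, which is impossible for a vertex. Hence $t(k)=u(k)=0$.

For $x\in T$, split every summand $k$ into the collection $u$, that is, form
$$
x'=x-x(k)e_k+x(k)u=x-x(k)d .
$$
This integer vector is non-negative and nonzero, and $\sigma(x')=\sigma(x)$, so $x'\in T$.

Choose a vector $c$ such that $t$ is the only minimizer of $c\cdot x$ on $P(G,g_0)$. Let $c'$ be obtained from $c$ by replacing the component $c(k)$ with $c\cdot u$. Then
\begin{equation}\label{key}
c'\cdot x=c\cdot x'\ \ge\ c\cdot t\qquad\text{for all }x\in T .
\end{equation}
Equality holds if and only if $x'=t$. Since $t(k)=0$ and $d(k)=1$, this means that $x=t+jd$ for some integer $j$. The point $t+jd=(t-ju)+je_k$ lies in $T$ exactly when $0\le j\le m$. So the face on which $c'\cdot x$ is minimal is the segment $[t,s]$. As $m\ge1$, it is an edge, and its ends are adjacent vertices. $\hfill\square$

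\vspace{2mm}\noindent
{\bf Example 1.}
Let $G_n$ denote the cyclic group of order $n$. In $P(G_6,\overline3)$, the vertex $t=(1,0,0,2,0)$ is the only minimizer for $c=(2,5,5,1,5)$, with value 4. Take $u=(1,0,0,1,0)$, so that $k=\overline5$ and $m=1$. Then $c'=(2,5,5,1,3)$, and the minimum 4 is now attained on the edge from $t$ to $s=(0,0,0,1,1)$.

\section{$\mu$-operations and support vertices}

In vector form, the two operations of \cite{Sh11} act on a point $t\in T$ as follows.

\vspace{2mm}
\textbf{Operation} $\mu_{h,f}$. For distinct $h,f\in G^+$ with $1\le t(h)\le t(f)$,
$$
\mu_{h,f}(t)=t+t(h)\,(e_{h+f}-e_h-e_f).
$$

\textbf{Operation} $\mu_h$. For $h\in G^+$ with $t(h)\ge2$,
$$
\mu_h(t)=t+e_{t(h)h}-t(h)e_h .
$$

In both cases $h$ is called the leading element, while $h+f$, respectively $t(h)h$, is called the new element. The new element indexes a coordinate, so an operation is applicable only if this element is nonzero. For a vertex $t$ and $g_0\ne\overline0$, this is automatic: an integer vector $u\neq0$ with $0\le u\le t$ and $\sigma(u)=\overline0$ would give $t\pm u\in T$.

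\begin{TT}[{\cite[Theorem 3]{Sh11}}]\label{mu}
For any $G$ and $g_0$, every $\mu$-operation applicable to a vertex $t$ of $P(G,g_0)$ takes it to a vertex adjacent to $t$.
\end{TT}

\noindent{\bf Proof.}
Apply Theorem~\ref{edge}. For $\mu_{h,f}$, take $u=e_h+e_f$, which gives $m=t(h)$. For $\mu_h$, take $u=t(h)e_h$, which gives $m=1$. $\hfill\square$

\vspace{2mm}
A support vertex is a vertex that is not the image of another vertex under a $\mu$-operation. The two basic properties of such vertices now follow as they do in \cite{Sh11}.

\begin{CC}
Every vertex of $P(G,g_0)$ is obtained from a support vertex by a possibly empty sequence of $\mu$-operations. For an automorphism $\varphi$ of $G$, the linear map $e_g\mapsto e_{\varphi(g)}$ takes the support vertices of $P(G,g_0)$ onto those of $P(G,\varphi(g_0))$.
\end{CC}

\noindent{\bf Proof.}
Each operation decreases $|t|$, and there are finitely many vertices. So tracing operations backwards from a vertex must stop, and it stops at a support vertex. The map $e_g\mapsto e_{\varphi(g)}$ is a linear bijection between the two polyhedra. By the formulas above, it turns $\mu_{h,f}$ and $\mu_h$ into $\mu_{\varphi(h),\varphi(f)}$ and $\mu_{\varphi(h)}$. The same applies to $\varphi^{-1}$, and the second assertion follows. $\hfill\square$

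\section{Adjacency}

The remaining adjacency results of \cite{Sh11} correspond to other choices of $u$ in Theorem~\ref{edge}.

\begin{TT}[{\cite[Theorem 6]{Sh11}}]
Let $t_0$ be a vertex of $P(G,g_0)$, and let $t_i$ be obtained from $t_{i-1}$ by a $\mu$-operation, $i=1,\ldots,n$. Suppose that the new element of each operation is the leading element of the next one. Then $t_0,\ldots,t_n$ are pairwise adjacent vertices.
\end{TT}

\noindent{\bf Proof.}
All $t_i$ are vertices by Theorem~\ref{mu}, so every tail of the sequence satisfies the hypothesis. It is therefore enough to show that $t_i$ is adjacent to $t_0$ for $i\geq1$. Let $h$ be the first leading element and $k$ the new element of the $i$-th operation. We claim that
\begin{equation}\label{rep}
t_0=r+mu,\qquad t_i=r+me_k
\end{equation}
for some integer $m\ge1$ and integer vectors $r,u\ge0$ with $|u|\ge2$, $\sigma(u)=k$, and $r(h)=0<u(h)$. By the last condition, $m$ is then the largest integer with $mu\le t_0$. So Theorem~\ref{edge} gives the required adjacency. It also gives $t_0(k)=0$, whence $t_i(k)=m$.

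For $i=1$, take $u$ and $m$ from the proof of Theorem~\ref{mu}. Suppose that (\ref{rep}) holds for some $i<n$. If the next operation is $\mu_{k,f}$, then $r(f)=t_i(f)\ge m$, and we replace $(r,m,u)$ by $(r-me_f,\,m,\,u+e_f)$. If it is $\mu_k$, we replace $(r,m,u)$ by $(r,\,1,\,mu)$. In either case we obtain the claim for $i+1$. $\hfill\square$

\begin{CC}[{cf.~\cite[Corollary 4 and Theorem 7]{Sh11}}]
If $g_0\ne\overline0$, then $e_{g_0}$ is a vertex of $P(G,g_0)$ adjacent to all the others. Hence the graph of $P(G,g_0)$ has diameter at most $2$.
\end{CC}

\noindent{\bf Proof.}
The point $e_{g_0}$ is the only minimizer of $|x|$ on $T$, so it is a vertex. Any other vertex $t$ has $|t|\ge2$, and Theorem~\ref{edge} with $u=t$ gives $s=e_{g_0}$. $\hfill\square$

\vspace{2mm}
In \cite{Sh11}, the diameter theorem is stated without a restriction on $g_0$, although its proof uses the vertex $e_{g_0}$. The next example shows that the restriction is needed.

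\vspace{2mm}\noindent
{\bf Example 2.}
Consider $P(G_{11},\overline0)$, with the coordinates indexed by $1,\ldots,10$. Put $t=11e_1$ and $d_k=e_k-ke_1$ for $k=2,\ldots,10$. Every $x\in T$ satisfies
$$
x-t=\Big(\sum_{k=1}^{10}kx(k)-11\Big)e_1+\sum_{k=2}^{10}x(k)d_k ,
$$
and all coefficients on the right are non-negative. Moreover, $t+11e_1$ and all $t+d_k$ lie in $T$. So $t$ is a vertex, and the cone of the polyhedron at $t$ is generated by the linearly independent vectors $e_1,d_2,\ldots,d_{10}$. The edge in the direction $e_1$ is unbounded. By Theorem~\ref{edge} with $u=ke_1$, the other edges end at
$$
(11\bmod k)\,e_1+\lfloor 11/k\rfloor\, e_k,\qquad k=2,\ldots,10 .
$$
Thus every neighbor of $11e_1$ has exactly two nonzero components, one of them indexed by 1. Applying the automorphism $g\mapsto7g$, we obtain the neighbors of $11e_7$. Each has exactly two nonzero components, one of them indexed by 7.

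A common neighbor of $11e_1$ and $11e_7$ would therefore be a combination of $e_1$ and $e_7$. The only such neighbor of $11e_1$ is $4e_1+e_7$. The only such neighbor of $11e_7$ is $3e_7+e_1$, the image of $3e_1+e_8$. So the two vertices are not adjacent and have no common neighbor, and the diameter is at least 3.

\section{Conclusion}

Each edge given by a $\mu$-operation is the set of points that splitting sends to the initial vertex, and (\ref{key}) is a valid inequality that defines it. The proof of Theorem~\ref{edge} uses only that $\sigma$ is additive and that the sum $k$ of the merged summands indexes a coordinate. It therefore applies without change to the polytope of integer partitions. It also applies to a corner polyhedron whose coordinates are indexed by a subset $H\subseteq G^+$, provided $k\in H$. Example~2 leaves open how large the diameter of $P(G,\overline0)$ can be.

\end{document}
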